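\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf A short proof of the asymptotic equivalence of three-step and two-step regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three-step regression protects against cellwise outliers by filtering each covariate before a robust fit. Leung, Zhang and Zamar showed that, for clean covariates satisfying an exponential tail bound, the filter is consistent and the estimator eventually equals its unfiltered counterpart. We give a short proof of both statements. It uses the strong law of large numbers at finitely many fixed points and the fact that two distinct lines cross at most once. Convergence of sample quantiles, uniform continuity and the Glivenko--Cantelli theorem are not needed. The proof also covers distributions with non-unique quantiles, and the same crossing argument shows that the tail bound is necessary for the filter to be consistent.
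\end{abstract}

\section{Introduction}

Classical robust regression assumes that most rows of the data table are clean. When cells are contaminated independently, a low contamination rate is enough to spoil most rows \citep{alqallaf}. One of the first regression methods designed for this situation is the three-step regression (3S-regression) of \citet{lzz}; see \citet{hubert} for a review of the area. It deletes extreme cells with an adaptive filter in the style of \citet{gervini}, applies the generalized S-estimator of \citet{danilov}, and reads the coefficients off the estimated location and scatter. The main theorem of \citet{lzz}, their Theorem 4.1, says that on clean data this procedure eventually coincides with the two-step regression (2S-regression) of \citet{croux}, which has no filter. Nearly all the work lies in their Theorem 2.1, the consistency of the filter.

The original proof starts with a lemma on the convergence of the estimated location and scale of each tail. It then splits the error of the empirical tail distribution into five terms, and bounds them by truncation, uniform continuity and two applications of the Glivenko--Cantelli theorem. The closest other argument is that of \citet[Proposition 2.1 in the arXiv version]{agostinelli}, for a symmetric filter. It takes convergent location and scale estimators as a hypothesis, replaces the random threshold by a perturbed fixed one, and again applies uniform continuity and Glivenko--Cantelli. The multivariate extensions of \citet{lyz} and \citet{saraceno} also assume convergent initial estimators.

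Here we dispense with convergence of the initial estimators altogether. The thresholds examined by the filter lie on a random line $t\mapsto\hat\eta_n+t\hat s_n$. Two binomial counts place this line below a fixed line at $t=0$ and above it at $t=1$. It therefore stays above for all $t\ge1$, and the filter looks only at such $t$. Finitely many further counts finish the proof. Comparison with a perturbed threshold is borrowed from \citet{agostinelli}. Locating a quantile by a count is standard, and controlling a monotone function through a finite grid is the familiar device behind the theorems of P\'olya and Glivenko--Cantelli. Our contribution is the crossing step, which makes the whole argument one-sided.

Section \ref{sec:filter} defines the filter and states its consistency. Section \ref{sec:3S} recalls the estimator, and Section \ref{sec:asy} states the main theorem. Section \ref{sec:ex} examines a distribution with a non-unique quantile, and Section \ref{sec:end} concludes. All proofs are in the appendix.

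\section{Consistent filter}\label{sec:filter}

Let $X$ have a continuous distribution function $G$, and fix $0<\alpha<1/2$. The locations and scales of the two tails are
\begin{equation}\label{eq:pop}
\begin{aligned}
\eta^u&=\max\{x:G(x)=1-\alpha\}, & s^u&=\operatorname{med}(X-\eta^u\mid X>\eta^u),\\
\eta^l&=\min\{x:G(x)=\alpha\}, & s^l&=\operatorname{med}(\eta^l-X\mid X<\eta^l),
\end{aligned}
\end{equation}
where $\operatorname{med}$ is the smallest median. The scaled tails have distribution functions
\[
F^u(t)=P(X-\eta^u\le ts^u\mid X>\eta^u),\qquad
F^l(t)=P(\eta^l-X\le ts^l\mid X<\eta^l).
\]

Let $X_1,X_2,\dots$ be independent copies of $X$. We discard the null event that two of them are equal, and take $n>1/\alpha$. In terms of the order statistics of $X_1,\dots,X_n$, put
\[
\hat\eta^u_n=X_{(\lceil n(1-\alpha)\rceil)},\qquad \hat\eta^l_n=X_{(\lceil n\alpha\rceil)}.
\]
Exactly $k^u_n=\lfloor n\alpha\rfloor$ of the excesses $X_i-\hat\eta^u_n$ are positive. Let $\hat s^u_n$ be their median, that is, the $\lceil k^u_n/2\rceil$-th smallest of them. Let $\hat F^u_n$ be the empirical distribution function of these positive excesses after division by $\hat s^u_n$. Define $\hat s^l_n$ and $\hat F^l_n$ in the same way from the $k^l_n=\lceil n\alpha\rceil-1$ positive values of $\hat\eta^l_n-X_i$.

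Each tail is compared with $F_0(t)=1-2^{-t}$ beyond $t_0=1/\log2>1$. For the upper tail, set
\[
\hat d^u_n=\sup_{t\ge t_0}\{F_0(t)-\hat F^u_n(t)\}^+,\qquad
\hat t^u_n=\min\{t\ge0:\hat F^u_n(t)\ge1-\hat d^u_n\},
\]
where $\{a\}^+=\max(a,0)$. The filter flags the observations above $\hat\eta^u_n+\hat t^u_n\hat s^u_n$, which are the $\lfloor k^u_n\hat d^u_n\rfloor$ largest. With $\hat d^l_n$ defined from $\hat F^l_n$, it also flags the $\lfloor k^l_n\hat d^l_n\rfloor$ smallest.

\begin{assumption}\label{as:tails}
The function $G$ is continuous, and $F^u(t)\ge F_0(t)$ and $F^l(t)\ge F_0(t)$ for all $t\ge t_0$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 2.1]{lzz}}]\label{th:filter}
Under Assumption \ref{as:tails}, both $\hat d^u_n$ and $\hat d^l_n$ tend to zero almost surely.
\end{theorem}

\citet{lzz} write $\eta^u=G^{-1}(1-\alpha)$ and $\eta^l=G^{-1}(\alpha)$, and treat the four quantities in \eqref{eq:pop} as the limits of their sample versions. This presupposes that the quantiles involved are unique, because sample quantiles oscillate otherwise \citep{feldman}. In that case our definitions and assumption are exactly theirs. We do not require uniqueness. The following converse, which is not used in proving the theorems, shows that \eqref{eq:pop} is the right choice in general: Theorem \ref{th:filter} covers every continuous $G$ for which its conclusion is true.

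\begin{proposition}\label{pr:conv}
Let $G$ be continuous. If $F_0(t)-F^u(t)>c>0$ for some $t\ge t_0$, then $\liminf_n P(\hat d^u_n>c)>0$. The same holds for the lower tail.
\end{proposition}

\section{Three-step regression}\label{sec:3S}

Let $\pmb Z_i=(\pmb X_i^t,Y_i)^t$, $i=1,\dots,n$, be a random sample from the model
\[
Y_i=\beta_0+\pmb X_i^t\pmb\beta+\varepsilon_i,\qquad \pmb X_i=(X_{i1},\dots,X_{ip})^t,
\]
and let $G_j$ be the distribution function of $X_{ij}$. Any estimate $(\hat{\pmb m},\hat{\pmb S})$ of the location and scatter of $\pmb Z_i$, split into covariate and response blocks, gives an estimate of $\pmb\theta=(\beta_0,\pmb\beta^t)^t$ through
\begin{equation}\label{eq:coef}
\hat{\pmb\beta}=\hat{\pmb S}_{xx}^{-1}\hat{\pmb S}_{xy},\qquad
\hat\beta_0=\hat m_y-\hat{\pmb m}_x^t\hat{\pmb\beta}.
\end{equation}
The estimate $\hat{\pmb\theta}_{2S}$ is obtained by inserting the bisquare S-estimator with 50\% breakdown point. The estimate $\hat{\pmb\theta}_{3S}$ depends on a fixed threshold $\xi>0$ and is obtained as follows.
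\begin{enumerate}
\item Run the filter on each covariate, and let $n_0$ be the number of cases with no flagged cell. If $(n-n_0)/n>\xi$, declare the flagged cells missing. Otherwise keep all the data.
\item Compute the generalized S-estimator of \citet{danilov}, with the same loss function and breakdown point, from the resulting table.
\item Insert the result in \eqref{eq:coef}.
\end{enumerate}
\citet{lzz} use $\alpha=0.2$ and $\xi=0.01$.

We need only one property of the generalized S-estimator, and it is built into the definition: on a table with no missing cell, it is the ordinary S-estimator \citep{danilov}. If the minimization defining the latter has several solutions, both procedures are understood to select the same one.

\section{Asymptotic properties of three-step regression}\label{sec:asy}

The main theorem places no condition on the errors or on the dependence among the covariates.

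\begin{theorem}[{\citealp[Theorem 4.1]{lzz}}]\label{th:main}
If $G_1,\dots,G_p$ satisfy Assumption \ref{as:tails}, then almost surely $\hat{\pmb\theta}_{3S}=\hat{\pmb\theta}_{2S}$ for all sufficiently large $n$.
\end{theorem}

In particular $\sqrt n(\hat{\pmb\theta}_{3S}-\hat{\pmb\theta}_{2S})\to\pmb0$ almost surely, which gives the following.

\begin{corollary}
Under the hypothesis of Theorem \ref{th:main}, $\hat{\pmb\theta}_{3S}$ is strongly consistent whenever $\hat{\pmb\theta}_{2S}$ is. If $\sqrt n(\hat{\pmb\theta}_{2S}-\pmb\theta)$ has a limit distribution, then $\sqrt n(\hat{\pmb\theta}_{3S}-\pmb\theta)$ has the same one.
\end{corollary}

\citet{lzz} derive their Corollary 4.2, on consistency and asymptotic normality, by applying this transfer to results of \citet{croux} and \citet{lopuhaa}. That step is unchanged.

\section{An example with a non-unique quantile}\label{sec:ex}

Suppose that $G^{-1}$ in the original statement is read as the left-continuous inverse. This agrees with \eqref{eq:pop} unless $G$ is flat at height $1-\alpha$. In that remaining case, Theorem \ref{th:filter} can be false under the left-continuous reading.

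Take $\alpha=0.2$, and let $X$ have density $0.8$ on $[-1,0]$, $0.15$ on $[10,11]$ and $0.05$ on $[14,15]$. The lower tail has $F^l(t)=\min(t/2,1)$, which is at least $F_0(t)$ for $t\ge1$. The left-continuous inverse gives the upper tail the location $0$ and the scale $32/3$. Since $32t_0/3>15$, the scaled upper tail distribution would equal $1$ on $[t_0,\infty)$, and the assumption would hold.

Definition \eqref{eq:pop} gives instead $\eta^u=10$ and $s^u=2/3$, so that
\[
F_0(6)-F^u(6)=\frac{63}{64}-\frac34>\frac15 .
\]
By Proposition \ref{pr:conv}, for large $n$ the event $\hat d^u_n>1/5$ has probability bounded away from zero. On this event at least $\lfloor n/25\rfloor$ observations are flagged. The filter is thus inconsistent, and the threshold $\xi=0.01$ fails to turn it off.

\section{Concluding remarks}\label{sec:end}

The filter estimates its location and scale at the points $t=0$ and $t=1$ of the scaled tail, and tests the tail only beyond them. For this reason a single one-sided bound on each of two sample quantiles is enough. The exponential form of $F_0$ plays no role: the proof applies to any continuous reference distribution and any $t_0\ge1$.

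\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:filter}}\label{app:filter}

We treat the upper tail and omit the superscript. The only property of $k_n$ that we use is $k_n=n\alpha+O(1)$, so the argument applies to the lower tail after a change of sign. Put
\[
R(x)=\frac{P(X>x)}{\alpha},\qquad
R_n(x)=\frac{\#\{i\le n:X_i>x\}}{k_n},\qquad
\ell_n(t)=\hat\eta_n+t\hat s_n .
\]
The functions $R$ and $R_n$ are non-increasing. By definition, $1-F(t)=R(\eta+ts)$ and $1-\hat F_n(t)=R_n(\ell_n(t))$ for $t\ge0$, and
\begin{equation}\label{eq:anchor}
R_n(\ell_n(0))=1,\qquad R_n(\ell_n(1))=\lfloor k_n/2\rfloor/k_n\le1/2 .
\end{equation}

Fix $\epsilon>0$. Let $T$ be the finite set of $\tau\ge t_0$ for which $2^{-t_0}-2^{-\tau}$ belongs to $\{0,\epsilon,2\epsilon,\dots\}$. For $\delta>0$ small enough, the line $\ell(t)=\eta+ts+\delta(1-2t)$ satisfies
\begin{equation}\label{eq:finite}
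R(\ell(0))<1,\qquad R(\ell(1))>1/2,\qquad R(\ell(\tau))<2^{-\tau}+\epsilon\quad(\tau\in T).
\end{equation}
The first two inequalities hold because $\eta$ is the largest solution of $R=1$ and $\eta+s$ is the smallest solution of $R=1/2$. The others hold because $R$ is continuous and $R(\eta+\tau s)\le2^{-\tau}$ by Assumption \ref{as:tails}.

By the strong law of large numbers, $R_n(x)\to R(x)$ almost surely for each fixed $x$. So almost surely, for all large $n$, the finitely many inequalities \eqref{eq:finite} hold with $R_n$ in place of $R$. Comparing the first two with \eqref{eq:anchor} gives
\[
\ell_n(0)<\ell(0)\qquad\text{and}\qquad\ell_n(1)>\ell(1).
\]
The two lines cross in $(0,1)$, so $\ell_n>\ell$ on $[1,\infty)$, which contains $T$. Given $t\ge t_0$, let $\tau$ be the largest point of $T$ with $\tau\le t$. Then
\[
1-\hat F_n(t)\le R_n(\ell_n(\tau))\le R_n(\ell(\tau))<2^{-\tau}+\epsilon\le2^{-t}+2\epsilon .
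\]
Hence almost surely $\hat d_n\le2\epsilon$ for all large $n$. Taking $\epsilon=1,1/2,1/3,\dots$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:main}}

Write $\hat d^u_{j,n}$ and $\hat d^l_{j,n}$ for the proportions computed from covariate $j$. At most $n(\hat d^u_{j,n}+\hat d^l_{j,n})$ of its cells are flagged, so Theorem \ref{th:filter} gives
\[
\frac{n-n_0}{n}\le\sum_{j=1}^p(\hat d^u_{j,n}+\hat d^l_{j,n})\to0\quad\text{almost surely.}
\]
Once the left side is at most $\xi$, Step 1 keeps all the data, Step 2 returns the S-estimator, and Step 3 returns $\hat{\pmb\theta}_{2S}$. \qed

\subsection{Proof of Proposition \ref{pr:conv}}

Keep the notation of Section \ref{app:filter}, and consider the event
\[
E_n=\{R_n(\eta)>1,\ R_n(\eta+s)<\lfloor k_n/2\rfloor/k_n\}.
\]
The indicators of $X>\eta$ and $X>\eta+s$ have means $\alpha$ and $\alpha/2$ and a nonsingular covariance matrix. Since $k_n=n\alpha+O(1)$, the central limit theorem shows that $P(E_n)$ tends to the probability of a quadrant under a nondegenerate normal law, which is positive.

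On $E_n$, \eqref{eq:anchor} gives $\ell_n(0)>\eta$ and $\ell_n(1)<\eta+s$. The lines now cross in the opposite direction, so $\ell_n(t)<\eta+ts$ and
\[
\hat d_n\ge R_n(\ell_n(t))-2^{-t}\ge R_n(\eta+ts)-2^{-t}.
\]
The right side tends almost surely to $F_0(t)-F(t)>c$. Therefore $\liminf_nP(\hat d_n>c)\ge\lim_nP(E_n)>0$. \qed

\end{document}
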